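# Asymptotic optimality of multivariate generalized cross validation in adaptive smoothing splines: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Huo (2014) state that multivariate generalized cross validation (mGCV) is asymptotically optimal for a cubic smoothing spline with a separate penalty weight on every design interval. We show that this statement is false. For normal noise and any non-affine $C^2$ regression function, all of its hypotheses hold, yet the selected estimator is inconsistent. We then give a short proof of their version for a fixed partition, with the eigenvalue condition removed. The same proof allows a growing number of steps and data-driven jump locations, provided that the steps are neither too many nor too short.

**MSC 2010 subject classifications:** Primary 62G20; secondary 62G08.

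**Keywords and phrases:** Adaptive smoothing splines, asymptotic optimality, counterexample, generalized cross validation.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed on an equally spaced grid:
$$y_i=f(x_i)+\epsilon_i,\qquad x_i=(i-1)h,\quad h=1/(n-1),\quad i=1,\dots,n. \tag{1}$$
The errors are independent, with mean zero and variance $\sigma^2>0$. We take them to be sub-Gaussian: $\mathbb E\exp(\epsilon_i^2/K_0^2)\le2$ for a constant $K_0$. An adaptive cubic smoothing spline minimizes
$$\frac1n\sum_{i=1}^n(y_i-g(x_i))^2+\int_0^1\lambda(x)g''(x)^2\,dx \tag{2}$$
over the Sobolev space $W_2^2[0,1]$.

A constant $\lambda$ is commonly selected by generalized cross validation (GCV; Craven and Wahba, 1979). Its consistency and asymptotic optimality are due to Li (1985, 1986). Pintore, Speckman and Holmes (2006) used the same criterion to select the heights of a step function $\lambda(x)$. The main theorem of Kim and Huo (2014, Theorem 10) asserts that this choice is asymptotically optimal even when all $n-1$ design intervals have their own weights. A version with $k$ prescribed steps is stated at the end of their Section 3.4. We know of no later proof or correction.

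**The main theorem cannot be proved at its stated strength, because it is false.** Theorem 2 below verifies its hypotheses and refutes its conclusion. We prove instead the version for a fixed partition (Corollary 6), as a case of a result for growing and data-driven partitions (Theorem 5).

The proof of optimality needs no Stein estimator, no preliminary consistency theorem, and no result of Li or of Kim and Huo. We compare the means of the criterion and the loss by linear algebra. One moment calculation then shows that both quantities are uniformly close to their means.

Several ingredients are borrowed. Normalizing the residual matrix by its average eigenvalue is Li's nil-trace interpretation of GCV (Li, 1985, 1987). Bounding the supremum of a random field by a Sobolev inequality is a standard device; see, for example, Yoshida (2011). Our counterexample uses the limit of GCV at zero penalty, which Wahba and Wang (1995) studied for a single parameter.

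Other work treats related selection problems. Kneip (1994) and Bellec and Yang (2019) obtain oracle inequalities for ordered smoothers, which commute, whereas the smoothers in (2) generally do not. Gu and Ma (2005) compare GCV with the loss pointwise in several smoothing parameters. Feng and Simon (2019) use smooth dependence on the tuning parameters to analyze sample splitting.

Section 2 reviews the estimator and the criterion. Section 3 states the results, Section 4 applies them, and Section 5 concludes. Proofs are collected in the appendices.

## 2. A review of adaptive smoothing splines and mGCV

### 2.1. The smoothing matrix

Let $\lambda(x)=\lambda_i>0$ on $[x_i,x_{i+1})$, and put $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_{n-1})$ and $N=n-2$. Let $\Delta$ be the $N\times n$ second difference matrix, with rows $(1,-2,1)$. For $w\in\mathbb R^{n-1}$, define the $N\times N$ tridiagonal matrix $M(w)$ by
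$$M(w)_{ii}=w_i+w_{i+1},\qquad M(w)_{i,i+1}=M(w)_{i+1,i}=w_{i+1}/2.$$
Products and reciprocals of vectors are taken entrywise.

If $\varphi_i$ is the hat function of height one on $[x_i,x_{i+2}]$, the vector $\mathbf g$ of values of $g$ satisfies $(\Delta\mathbf g)_i=h\int\varphi_i g''$. By projection in $L_2(\lambda\,dx)$, the smallest penalty compatible with $\mathbf g$ is $h^{-2}(\Delta\mathbf g)^TG^{-1}\Delta\mathbf g$, where
$$G=\Big(\int\varphi_i\varphi_j/\lambda\Big)_{ij}=\frac h3M(1/\boldsymbol\lambda).$$
This is the weighted form of the usual spline formula (Green and Silverman, 1994).

Kim and Huo define their estimator by (2), but work with an approximation given in their Theorem 3. We treat both. After rescaling $\boldsymbol\lambda$ by a deterministic factor, which changes none of the parameter sets below, the fitted vector is $S\mathbf y$, where
$$S=(I+\Sigma)^{-1},\qquad \Sigma=\Phi^TK\Phi,\qquad \Phi=V^{-1}\Delta. \tag{3}$$
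The two cases are as follows.

| Smoother | $V$ | $K$ | $d_i$ |
|---|---|---|---|
| exact | $I$ | $M(1/\boldsymbol\lambda)^{-1}$ | $\min(\lambda_i,\lambda_{i+1})$ |
| approximate | $M(\mathbf 1)/3$ | $M(\boldsymbol\lambda)$ | $\max(\lambda_i,\lambda_{i+1})$ |

The numbers $d_1,\dots,d_N$ will be used in the proofs. Results apply to both smoothers unless stated otherwise. The matrix $\Sigma$ is homogeneous of degree one in $\boldsymbol\lambda$. It has two zero eigenvalues, and we denote the others by $0<\nu_1\le\dots\le\nu_N$.

### 2.2. The criterion and the conditions

Put $A=I-S$, $\bar a=n^{-1}\operatorname{tr}A$ and $B=A/\bar a$. The loss and the criterion are
$$L_n(\boldsymbol\lambda)=n^{-1}\|\mathbf f-S\mathbf y\|^2,\qquad \mathrm{mGCV}_n(\boldsymbol\lambda)=n^{-1}\|B\mathbf y\|^2.$$
For a parameter set $\Lambda_n\subseteq(0,\infty)^{n-1}$, write
$$r(\boldsymbol\lambda)=n\,\mathbb EL_n(\boldsymbol\lambda)=\|A\mathbf f\|^2+\sigma^2\operatorname{tr}S^2,\qquad r_n=\inf_{\Lambda_n}r.$$

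An *mGCV choice* is any data-dependent $\hat{\boldsymbol\lambda}\in\Lambda_n$ whose criterion is within $O_p(n^{-1})$ of the infimum. This includes exact minimizers whenever they exist. The choice is *asymptotically optimal* if
$$L_n(\hat{\boldsymbol\lambda})\Big/\inf_{\Lambda_n}L_n\to1\quad\text{in probability.} \tag{4}$$

In our notation, the conditions of Kim and Huo are the following.

**(A.1)** $r_n\to\infty$.

**(A.2)** Whenever $1\le l=o(n)$,
$$\frac{\big(n^{-1}\sum_{i\ge l}\nu_i^{-1}\big)^2}{n^{-1}\sum_{i\ge l}\nu_i^{-2}}\to0.$$

**(A.3)** $L_n(\boldsymbol\lambda_n)\to0$ in probability for some deterministic sequence $\boldsymbol\lambda_n\in\Lambda_n$.

Their Theorem 10 says that these conditions imply (4) for $\Lambda_n=(0,\infty)^{n-1}$. Their argument uses normal errors, through their Lemma 14.

## 3. Asymptotic behavior of mGCV

Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, on $\boldsymbol\lambda$, or on any partition.

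### 3.1. The eigenvalue condition

Condition (A.2) does not specify the values of $\boldsymbol\lambda$ at which it is imposed. This turns out not to matter.

**Theorem 1.** *For all $\boldsymbol\lambda\in(0,\infty)^{n-1}$ and $1\le i\le j\le N$,*
$$\nu_i\le C\,(in/j^2)^4\,\nu_j. \tag{5}$$
*Consequently, (A.2) holds uniformly over $(0,\infty)^{n-1}$.*

Appendix A contains the proof.

### 3.2. Inconsistency of unrestricted mGCV

**Theorem 2 (Counterexample).** *Let the errors be normal, let $f\in C^2[0,1]$ be non-affine, and let $\Lambda_n=(0,\infty)^{n-1}$. Then (A.1)–(A.3) hold, and in fact $r_n\ge cn^{1/11}$. Nevertheless, every mGCV choice satisfies*
$$\mathrm{mGCV}_n(\hat{\boldsymbol\lambda})\to0,\qquad L_n(\hat{\boldsymbol\lambda})\to\sigma^2,\qquad \frac{L_n(\hat{\boldsymbol\lambda})}{\inf_{\Lambda_n}L_n}\to\infty$$
*in probability. For the exact smoother, the same is true when $\Lambda_n$ consists of all positive step functions with at most three steps.*

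The proof, in Appendix B, concentrates the penalty where the second differences of the data happen to be small. Allowing zero weights would not restore optimality, since it can only lower the infimum of the criterion.

Theorem 2 contradicts Theorems 6 and 10 and Lemma 13 of Kim and Huo (2014). Their argument lacks uniformity in $\boldsymbol\lambda$ at two points. Their inequality (29) bounds a supremum by Chebyshev's inequality at a single parameter value. Their Appendix B transfers an argument carried out in a fixed eigenbasis, although the eigenvectors of $\Sigma$ vary with $\boldsymbol\lambda$.

### 3.3. Comparison of the criterion with the loss

Minimizing mGCV is the same as minimizing
$$Z(\boldsymbol\lambda)=\|B\mathbf y\|^2-\|\boldsymbol\epsilon\|^2.$$
Since $\operatorname{tr}B=n$, its mean is
$$\bar r(\boldsymbol\lambda)=\|B\mathbf f\|^2+\sigma^2\|B-I\|_F^2=\frac{r-\sigma^2(\operatorname{tr}S)^2/n}{\bar a^2}, \tag{6}$$
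where $\|\cdot\|_F$ is the Frobenius norm. The two means can be compared with no restriction on the weights.

**Theorem 3.** *For every $\mathbf f$ and $\boldsymbol\lambda$, we have $\bar r\ge cr$. If $r\le cn$, then $|\bar r/r-1|\le C(r/n)^{1/3}$.*

This is proved in Appendix C.

To control the fluctuations, we restrict the parameter set. Let $\mathcal P_n$ be a nonempty collection of partitions of the $n-1$ design intervals into blocks of consecutive intervals. Let $k=k_n$ be the largest number of blocks, and suppose that every block contains at least $\ell+1$ intervals, where $\ell=\ell_n\ge1$. For the rest of this section, $\Lambda_n$ consists of all positive vectors that are constant on the blocks of some partition in $\mathcal P_n$. There is no bound on the heights or on their ratios. We use the following condition.

**(B)** $\ \kappa_n:=k\log(en/\ell)+\log|\mathcal P_n|=o\big(\min(r_n,\ell)\big)$.

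For a fixed partition of $[0,1]$, we may take $\ell$ proportional to $n$. Then $\kappa_n$ is bounded, and (B) is exactly (A.1).

**Theorem 4.** *Assume (B), and assume that $\|\mathbf f\|$ grows at most polynomially in $n$, as it does for bounded $f$. Then*
$$\sup_{\Lambda_n}\Big|\frac{nL_n}{r}-1\Big|\to0\quad\text{and}\quad\sup_{\Lambda_n}\Big|\frac Z{\bar r}-1\Big|\to0\quad\text{in probability.}$$

Appendix D proves the two assertions together.

### 3.4. Asymptotic optimality of mGCV

**Theorem 5 (Asymptotic optimality).** *Under the assumptions of Theorem 4 and (A.3), every mGCV choice satisfies (4). In particular, it is consistent.*

**Corollary 6.** *Fix $0=s_0<s_1<\dots<s_k=1$. Let $\Lambda_n$ consist of all positive step functions on this partition, with the $s_j$ rounded to design points. For any $f$, conditions (A.1) and (A.3) imply (4).*

Both proofs are in Appendix E.

## 4. Examples

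Let $f\in C^2[0,1]$ be non-affine. The calculations of the risk in Appendix B do not use normality. They give (A.3) and $r_n\ge cn^{1/11}$ for every class considered in Section 3.3.

- **Equal steps.** For the model of Pintore, Speckman and Holmes (2006), $|\mathcal P_n|=1$ and $\ell$ is of order $n/k$. Thus mGCV is asymptotically optimal if $k\log(ek)=o(n^{1/11})$.
- **Data-driven steps.** Suppose that mGCV searches over all partitions with at most $k$ blocks, each longer than $\ell$ intervals. Then $|\mathcal P_n|\le n^k$, so it suffices that $k\log n=o(\min(\ell,n^{1/11}))$.

The last assertion of Theorem 2 shows that the restriction on the lengths in the second example cannot simply be dropped, even when $k=3$.

## 5. Conclusion

With one free weight per design interval, mGCV asymptotically interpolates the data, although (A.1)–(A.3) hold. On a fixed partition it is asymptotically optimal under (A.1) and (A.3) alone, and condition (B) extends this to richer classes. We do not claim that (B) is necessary or that the exponent $1/11$ is sharp.

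## Appendix A: Proof of Theorem 1

In all the appendices we rescale so that $\sigma=1$. For matrices, $\|\cdot\|$ is the operator norm. The symbol $\asymp$ means comparability up to constants, in the sense of quadratic forms when applied to matrices.

For positive $w$, let $D(w)$ be the diagonal part of $M(w)$. Then
$$\tfrac12D(w)\preceq M(w)\preceq\tfrac32D(w),\qquad \|M(w)D(w)^{-1}-I\|\le2^{-1/2}. \tag{7}$$
The first assertion follows from $2|u_iu_{i+1}|\le u_i^2+u_{i+1}^2$. For the second, the matrix is entrywise nonnegative, with column sums at most $1/2$ and row sums at most $1$. In particular, $K\asymp\operatorname{diag}(d_i)$ for both smoothers.

Let $T=T_N$ be the $N\times N$ tridiagonal matrix with rows $(1,-2,1)$. Its eigenvalues are $-4\sin^2\{i\pi/(2N+2)\}$, so the $i$th smallest eigenvalue of $T^2$ is at least $(i/n)^4$. We have
$$\|\Phi^Tu\|^2\asymp\|\Delta^Tu\|^2=\|Tu\|^2+u_1^2+u_N^2. \tag{8}$$
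Only the approximate smoother needs comment. There $V=I+T/6$ has spectrum in $[1/3,1]$ and commutes with $T$. Hence $u'=V^{-1}u$ satisfies $\|Tu'\|\asymp\|Tu\|$ and $u-u'=Tu'/6$, which gives (8).

The $\nu_i$ are the eigenvalues of $K^{1/2}\Phi\Phi^TK^{1/2}$. They are therefore the min–max values of
$$\frac{\|\Phi^Tu\|^2}{u^TK^{-1}u}\asymp\frac{\|\Delta^Tu\|^2}{\sum_iu_i^2/d_i}. \tag{9}$$

For an interval $J$ with integer endpoints and an integer $R\ge1$, define the *bump of width $R$ on $J$* by
$$b(x)=\big(1-\operatorname{dist}(x,J)^2/R^2\big)_+^2.$$
Its second differences on the integers are at most $8R^{-2}$ in absolute value, and at most $2R+2$ of them are nonzero. If its integer support lies in $\{1,\dots,N\}$, then
$$\|\Delta^Tb\|^2\le CR^{-3}. \tag{10}$$

**Lemma 7.** *Let $d_{(1)}\le\dots\le d_{(N)}$ be the ordered $d_i$. Then*
$$\nu_{i+j-1}\ge c(i/n)^4d_{(j)}\quad(i+j-1\le N),\qquad \nu_i\le C(i/j)^4d_{(j)}\quad(i\le j\le N).$$

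*Proof.* Require $u$ to vanish at the $j-1$ indices with smallest $d$, and to be orthogonal to the first $i-1$ eigenvectors of $T^2$. These are $i+j-2$ constraints, under which (9) is at least $c(i/n)^4d_{(j)}$. This proves the first inequality.

For the second, mark the $j$ indices with smallest $d$. Vectors supported on them give $\nu_j\le Cd_{(j)}$, which suffices if $j<8i$. Otherwise put $R=\lfloor j/(4i)\rfloor$, and form $4i$ successive groups of $R$ marked indices, from left to right. Place bumps of width $R$ on the convex hulls of groups $2,6,\dots,4i-2$. These $i$ bumps have disjoint supports in $\{1,\dots,N\}$, and their second differences also have disjoint supports. Each bump equals one at $R$ marked indices. By (10), the quotient (9) is at most $CR^{-4}d_{(j)}$ on their span. □

To prove (5), put $j'=\lceil j/2\rceil$. If $i\le j'$, Lemma 7 gives
$$\nu_i\le C(i/j')^4d_{(j')}\le C(i/j')^4(n/j')^4\nu_j.$$
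If $j'<i\le j$, then $in/j^2\ge1/2$, and (5) is immediate.

For (A.2), put $\omega^2=\sum_{i\ge l}\nu_i^{-2}\ge l\nu_{2l}^{-2}$. Fix $\theta\in(0,1)$ and take $j=\lceil\theta n\rceil$, so that $2l\le j\le N$ for large $n$. The Cauchy–Schwarz inequality and (5) with $i=2l$ give
$$\frac{\sum_{i\ge l}\nu_i^{-1}}{\sqrt n\,\omega}\le\sqrt{\frac jn}+\frac{\sqrt n}{\omega\nu_j}\le\sqrt{\frac jn}+C\theta^{-8}\Big(\frac ln\Big)^{7/2}.$$
Let $n\to\infty$ and then $\theta\to0$. □

## Appendix B: Proof of Theorem 2

We record two elementary facts, which are also used later:
$$A=\Phi^T(K^{-1}+\Phi\Phi^T)^{-1}\Phi, \tag{11}$$
$$\nu_p\ge1\quad\text{whenever}\quad4\operatorname{tr}S^2\le p\le N. \tag{12}$$
The first is the Woodbury identity. The second holds because every $\nu_i<1$ contributes more than $1/4$ to $\operatorname{tr}S^2$. Note also that $r\ge\operatorname{tr}S^2\ge2$.

*The hypotheses hold.* Condition (A.2) follows from Theorem 1. For (A.3), take all $\lambda_i=n$. Since $\|\Delta\mathbf f\|^2\le Cn^{-3}$, we have $\|A\mathbf f\|^2\le\mathbf f^T\Sigma\mathbf f\le Cn^{-2}$. Lemma 7 gives $\nu_i\ge ci^4/n^3$, so $\operatorname{tr}S^2\le Cn^{3/4}$. Thus $\mathbb EL_n\to0$.

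For (A.1), change the sign of $f$ if necessary so that $(\Delta\mathbf f)_i\ge cn^{-2}$ on a run of at least $cn$ consecutive indices. It suffices to consider $\boldsymbol\lambda$ with $r\le\sqrt n$. Put $p=\lceil4r\rceil$. Within the run, place $p$ bumps $b_1,\dots,b_p$ on single points, with common width $R\asymp n/p$ and supports at least $R$ apart.

The vectors $u_s=Vb_s$ have disjoint supports, as do the vectors $\Phi^Tu_s=\Delta^Tb_s$. Since $\nu_p\ge1$ and $K^{-1}\asymp\operatorname{diag}(1/d_i)$, the min–max principle gives an $s$ with
$$u_s^TK^{-1}u_s\le C\|\Phi^Tu_s\|^2\le CR^{-3}.$$
Also $u_s^T\Phi\mathbf f=b_s^T\Delta\mathbf f\ge cRn^{-2}$. By (11) and the Cauchy–Schwarz inequality,
$$C\sqrt{nr}\ge\mathbf f^TA\mathbf f\ge\frac{(u_s^T\Phi\mathbf f)^2}{u_s^T(K^{-1}+\Phi\Phi^T)u_s}\ge\frac{cR^5}{n^4}\ge\frac{cn}{r^5}.$$
Hence $r\ge cn^{1/11}$.

*The infimum of the criterion tends to zero.* Put $z=\Phi\mathbf y$. By (7), $\|Kz\|^2\le C\sum d_i^2z_i^2$ for both smoothers. By (7) and (8), $\|\Phi\|\le C$ and $\operatorname{tr}\Sigma\ge c\sum d_i$. Therefore, for every $\boldsymbol\lambda\in\Lambda_n$, including one that depends on the data,
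$$\inf_{\Lambda_n}\mathrm{mGCV}_n\le\lim_{s\downarrow0}\mathrm{mGCV}_n(s\boldsymbol\lambda)=\frac{n\|\Sigma\mathbf y\|^2}{(\operatorname{tr}\Sigma)^2}\le Cn\frac{\sum d_i^2z_i^2}{(\sum d_i)^2}. \tag{13}$$

For the exact smoother, take $\lambda_i=\lambda_{i+1}=1$, and let all other weights have a common value tending to zero. This uses at most three steps. It shows that the infimum is at most $Cn\min_i z_i^2$. The variables $z_1,z_4,z_7,\dots$ are independent and normal, with variance $6$ and bounded means. Thus
$$P\Big(\min_i z_i^2>n^{-3/2}\Big)\le(1-cn^{-3/4})^{N/3}\to0,$$
and the infimum tends to zero in probability.

For the approximate smoother, fix $a>0$ and take
$$\lambda_i=(a+z_{i-1}^2+z_i^2)^{-1},\qquad z_0=z_{n-1}=0.$$
Then $\sum d_i\ge\frac12\sum\lambda_i$ and
$$\sum d_i^2z_i^2\le\sum\lambda_i^2(z_{i-1}^2+z_i^2)\le\sum\lambda_i.$$
So (13) is at most $C/F_a(z)$, where $F_a(z)=n^{-1}\sum\lambda_i$ and $C$ does not depend on $a$.

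The function $F_a$ is Lipschitz with constant $C_an^{-1/2}$, and $\|\Phi\mathbf f\|\to0$. By the Gaussian Poincaré inequality, a Lipschitz function of a standard normal vector has variance at most its squared Lipschitz constant. Hence
$$F_a(z)=\mathbb EF_a(\Phi\boldsymbol\epsilon)+o_p(1).$$
Each pair of coordinates of $\Phi\boldsymbol\epsilon$ is centered normal with covariance at most $CI$. Consequently,
$$\mathbb EF_a(\Phi\boldsymbol\epsilon)\ge\tfrac12\,\mathbb E(a+C\chi_2^2)^{-1}.$$
The right side tends to infinity as $a\downarrow0$, because $\chi_2^2$ has positive density at zero. Letting $n\to\infty$ and then $a\downarrow0$ shows again that the infimum tends to zero in probability.

*The estimator is inconsistent.* Since $0<\bar a\le1$,
$$n^{-1}\|\mathbf y-S(\hat{\boldsymbol\lambda})\mathbf y\|^2\le\mathrm{mGCV}_n(\hat{\boldsymbol\lambda})=o_p(1).$$
As $n^{-1}\|\mathbf y-\mathbf f\|^2\to1$, the triangle inequality gives $L_n(\hat{\boldsymbol\lambda})\to1$ in probability. On the other hand, $\inf_{\Lambda_n}L_n\to0$ by (A.3). □

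## Appendix C: Proof of Theorem 3

Put $x=n^{-1}\operatorname{tr}S^2\le r/n$, and let $c_0$ be a small absolute constant.

Suppose first that $x\le c_0$. Take $p=\lceil4nx\rceil$ and $j=\lceil nx^{1/3}\rceil$, so that $p\le j\le N$. By (12) and (5), $\nu_j^{-1}\le Cx^{4/3}$. Applying the Cauchy–Schwarz inequality to the $j+2$ largest eigenvalues of $S$ gives
$$\operatorname{tr}S\le\sqrt{(j+2)nx}+n/\nu_j\le Cnx^{2/3}.$$
Thus $(\operatorname{tr}S)^2/n\le Crx^{1/3}$ and $\bar a=1-O(x^{2/3})$. Formula (6) yields $|\bar r/r-1|\le Cx^{1/3}$. For sufficiently small $c_0$, this proves the second assertion, and also the first in the present case.

Suppose now that $x>c_0$, and take $j=\lfloor c_0n/4\rfloor$. From
$$c_0n<\operatorname{tr}S^2\le j+2+n\nu_j^{-2}$$
we get $\nu_j\le C$. At least $n/2$ eigenvalues of $A$ are at least $\nu_j/(1+\nu_j)$, so $\bar a\ge c\nu_j$. By (5), $\nu_i\le\bar a/2$ for all $i\le cn$. Hence at least $cn$ eigenvalues of $B$ are at most $1/2$. Now (6) gives $\bar r\ge\|A\mathbf f\|^2+cn\ge cr$. □

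## Appendix D: Proof of Theorem 4

Write $\|X\|_{(m)}=(\mathbb E|X|^m)^{1/m}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for the errors in (1), a deterministic matrix $H$ and $s>0$,
$$P\big(|\boldsymbol\epsilon^TH\boldsymbol\epsilon-\operatorname{tr}H|>s\big)\le2\exp\big\{-c\min(s^2/\|H\|_F^2,\ s/\|H\|)\big\}.$$
Integrating this bound and the sub-Gaussian tail of a linear form gives, for $m\ge2$,
$$\|g^T\boldsymbol\epsilon+\boldsymbol\epsilon^TH\boldsymbol\epsilon-\operatorname{tr}H\|_{(m)}\le C\sqrt m\,(\|g\|+\|H\|_F)+Cm\|H\|. \tag{14}$$

Both relative errors in the theorem have the form
$$W=(g^T\boldsymbol\epsilon+\boldsymbol\epsilon^TH\boldsymbol\epsilon-\operatorname{tr}H)/\mu,$$
with the following coefficients.

| $W$ | $\mu$ | $g$ | $H$ | $\beta$ |
|---|---|---|---|---|
| $nL_n/r-1$ | $r$ | $-2SA\mathbf f$ | $S^2$ | $1$ |
| $Z/\bar r-1$ | $\bar r$ | $2B^2\mathbf f$ | $B^2-I$ | $\lVert B\rVert$ |

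In both rows $\beta\ge1$, and $\mu\ge2$ because $\Sigma$ has two zero eigenvalues. Moreover, $\|g\|+\|H\|_F\le4\beta\sqrt\mu$ and $\|H\|\le\beta^2$. Thus
$$\|W\|_{(m)}\le C\big(\sqrt{m\beta^2/\mu}+m\beta^2/\mu\big). \tag{15}$$

Put $v=v(\boldsymbol\lambda)=\min(r,\ell)$ and $\Gamma=nv/\ell\ge2$. We show that $W$ has size $v^{-1/2}$, and that its derivatives are bounded by a power of $\Gamma$. A high power of $W$ then has small derivatives, which gives uniformity.

**Lemma 8.** *For $\boldsymbol\lambda\in\Lambda_n$ and $2\le m\le v$, we have $\|W\|_{(m)}\le C\sqrt{m/v}$. Also $\bar a\ge cn^{-1}\min(1,\lambda_{\max})$.*

*Proof.* A block of greatest height supplies $\ell$ consecutive indices with $d_i=\lambda_{\max}$. For $u$ supported on them, $\|\Delta^Tu\|\ge\|T_\ell u\|$. At least half of the eigenvalues of $T_\ell$ have absolute value at least $2$. By (9), at least $\ell/2$ of the $\nu_i$ are at least $c\lambda_{\max}$, while all are at most $C\lambda_{\max}$. This proves the bound on $\bar a$. It also shows that at least $\ell/2$ eigenvalues of $B$ are at least $c_1\|B\|$, for a constant $c_1>0$.

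If $c_1\|B\|\ge2$, then (6) gives $\bar r\ge c\ell\|B\|^2$. Otherwise Theorem 3 gives $\bar r\ge cr\|B\|^2$. Hence $\mu/\beta^2\ge cv$ in both rows of the table, and (15) applies. □

Fix a partition with $k'\le k$ blocks. Parametrize its heights by
$$\eta_j=n^4t_j/(1-t_j),\qquad t\in(0,1)^{k'},$$
and write $\partial_j=\partial/\partial t_j$. For the loss, let $U$ be the whole cube. For the criterion, let $U$ be the part of the cube where $\sum t_j>n^{-7}$. Both sets are convex. The omitted corner is treated at the end.

**Lemma 9.** *There is a constant positive integer $\gamma$ such that $\|\partial_jW\|_{(m)}\le Cm\Gamma^\gamma$ on $U$, for all $j$ and $m\ge2$.*

*Proof.* We first check that
$$\|\partial K/\partial\eta_j\|\le C,\qquad\|\partial K^{-1}/\partial(1/\eta_j)\|\le C. \tag{16}$$
Let $\mathbf 1_j$ be the indicator of block $j$. For either smoother, one of these derivatives is $M(\mathbf 1_j)$, whose norm is at most $3$. The other is
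$$M(w)^{-1}M(w^2\mathbf 1_j)M(w)^{-1},$$
with $w=\boldsymbol\lambda$ or $1/\boldsymbol\lambda$. By (7), $0\preceq M(w^2\mathbf 1_j)\preceq\frac32D(w)^2$ and $\|D(w)M(w)^{-1}\|\le4$. This proves (16).

Let $\Psi=\Phi^T(\Phi\Phi^T)^{-1}$. By (8), $\|\Psi\|_F^2\le C\sum_i(n/i)^4\le Cn^4$. Differentiating (11) gives
$$\partial_jA=AX_jA,\qquad X_j=-\Psi(\partial_jK^{-1})\Psi^T,\qquad\|X_j\|_F\le Ct_j^{-2}. \tag{17}$$

Call a scalar, vector or matrix function on $U$ *moderate* if it and each of its first partial derivatives are bounded by $\Gamma^C$, in Euclidean or Frobenius norm. Sums and products of two moderate functions are moderate. We claim that $S$ and $A\mathbf f$ are moderate and that, for the criterion, $1/\bar a\le\Gamma^C$.

At a point where $r\le\ell/10$, apply (12) and Lemma 7 with $i=\lceil4r\rceil$ and $j=\ell$. Since $d_{(\ell)}=\lambda_{\min}$, this gives
$$\lambda_{\min}\ge c(\ell/r)^4. \tag{18}$$
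Therefore $t_j^{-1}=1+n^4/\eta_j\le C\Gamma^4$. We also have $\|S\|_F^2+\|A\mathbf f\|^2=r\le\Gamma$ and $\bar a\ge1-\sqrt{r/n}\ge1/2$. The claimed bounds follow from (17).

At a point where $r>\ell/10$, we have $\Gamma\ge n/10$, so bounds by powers of $n$ suffice. If $t_j\ge1/2$, use (17). If $t_j<1/2$, use (16) and $\partial_jA=S\Phi^T(\partial_jK)\Phi S$. In either case $\|\partial_jA\|_F\le Cn^5$. Also $\|S\|_F\le\sqrt n$, and $\|\mathbf f\|\le n^C$ by assumption. For the criterion, $t\in U$ implies $\lambda_{\max}\ge n^{-4}$, so $\bar a\ge cn^{-5}$ by Lemma 8. This proves the claim.

It follows that $\mu,g,H$ are moderate in the first row of the table. For the second row, $1/\bar a$ is moderate because $\bar a=1-n^{-1}\operatorname{tr}S$. So is $S-n^{-1}(\operatorname{tr}S)I$, which is the orthogonal projection of $S$ onto the matrices of trace zero. Hence $B\mathbf f=A\mathbf f/\bar a$ and
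$$B-I=-\big(S-n^{-1}(\operatorname{tr}S)I\big)/\bar a$$
are moderate, and $\mu,g,H$ are polynomials in these two quantities. Since $\mu\ge2$, both $g/\mu$ and $H/\mu$ are moderate in either row. Apply (14) to their derivatives. □

We next use Morrey's form of the Sobolev inequality, and include its short proof. For $F\in C^1(U)$, let $[F]$ be its $L_{2k}$ norm under the uniform distribution on $U$. Then
$$\sup_U|F|\le[F]+2\sum_j[\partial_jF]. \tag{19}$$
Indeed, for $t,u\in U$,
$$|F(t)|\le|F(u)|+\sum_j\int_0^1|\partial_jF(t+s(u-t))|\,ds.$$
Average over uniform $u$. By convexity, $t+s(u-t)$ has density at most $s^{-k}$ relative to the uniform distribution on $U$. Hölder's inequality bounds the averaged integrand by $s^{-1/2}[\partial_jF]$, which gives (19).

Choose
$$q=\lceil\kappa_n/k\rceil+4\gamma+2,\qquad m=2kq,\qquad\delta=m/\min(r_n,\ell).$$
Then $m\le C\kappa_n$, so $m/v\le\delta\to0$ by (B). Each of $k$, $n/\ell$, $m$ and $|\mathcal P_n|^{1/(2k)}$ is at most $C^q$. Lemma 8 gives $\|W^q\|_{(2k)}\le C^q\delta^{q/2}$. Hölder's inequality and Lemmas 8 and 9 give
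$$\begin{aligned}
\|\partial_j(W^q)\|_{(2k)}&\le q\,\|W\|_{(m)}^{q-1}\,\|\partial_jW\|_{(m)}\\
&\le C^q\,q\,m^{\gamma+1}(n/\ell)^\gamma(m/v)^{(q-1)/2-\gamma}\le C^q\delta^{q/4}.
\end{aligned}$$
Apply (19) to $F=W^q$, use Minkowski's inequality and Fubini's theorem, and sum the $2k$th moments over the partitions. We obtain
$$\Big\|\max_{\mathcal P_n}\sup_U|W|^q\Big\|_{(2k)}\le|\mathcal P_n|^{1/(2k)}(1+2k)\,C^q\delta^{q/4}.$$
Taking $q$th roots shows that $\max_{\mathcal P_n}\sup_U|W|=O_p(\delta^{1/4})=o_p(1)$.

It remains to treat the criterion when $\sum t_j\le n^{-7}$. In that case $\lambda_{\max}\le2n^{-3}$. Let $\boldsymbol\lambda'$ be the multiple of $\boldsymbol\lambda$ whose largest entry is $2n^{-3}$. Its parameter lies in $U$. At both points, $A=S\Sigma$ and $\|S-I\|\le Cn^{-3}$. Since $\Sigma/\operatorname{tr}\Sigma$ is the same at both points,
$$Z(\boldsymbol\lambda)+\|\boldsymbol\epsilon\|^2=\big(1+O(n^{-3})\big)\big(Z(\boldsymbol\lambda')+\|\boldsymbol\epsilon\|^2\big),$$
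with a uniform deterministic constant. Taking expectations gives the same relation between $\bar r(\boldsymbol\lambda)+n$ and $\bar r(\boldsymbol\lambda')+n$. As $\bar r\ge2$ and $\|\boldsymbol\epsilon\|^2=O_p(n)$, the uniform convergence extends to the corner. □

## Appendix E: Proofs of Theorem 5 and Corollary 6

For the loss, (15) gives $nL_n=r+O_p(\sqrt r)$ along any deterministic sequence, without any assumption on $\mathbf f$. Thus (A.3) implies $r_n=o(n)$. Condition (B) implies $r_n\to\infty$.

Choose a deterministic $\boldsymbol\lambda^\circ\in\Lambda_n$ with $r(\boldsymbol\lambda^\circ)\le r_n+1$. Since $Z(\hat{\boldsymbol\lambda})\le Z(\boldsymbol\lambda^\circ)+O_p(1)$, Theorems 4 and 3 give
$$\bar r(\hat{\boldsymbol\lambda})\le(1+o_p(1))\,\bar r(\boldsymbol\lambda^\circ)=(1+o_p(1))\,r_n.$$
The first assertion of Theorem 3 now gives $r(\hat{\boldsymbol\lambda})=o_p(n)$. The second then gives $r(\hat{\boldsymbol\lambda})=(1+o_p(1))r_n$. By Theorem 4, both $nL_n(\hat{\boldsymbol\lambda})$ and $n\inf_{\Lambda_n}L_n$ equal $(1+o_p(1))r_n$. This proves Theorem 5. □

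In Corollary 6, we have $\ell\asymp n$, and (B) is (A.1). Only the growth of $\|\mathbf f\|$ needs attention. Subtracting an element of $\ker\Delta$ from $\mathbf f$ changes neither the loss nor the criterion, so we may assume $\mathbf f\perp\ker\Delta$. Since $r(\boldsymbol\lambda^\circ)=o(n)$, inequality (18), whose derivation does not use the growth assumption, applies at $\boldsymbol\lambda^\circ$. It gives $\lambda^\circ_{\min}\ge c$, and Lemma 7 then gives $\nu_1\ge cn^{-4}$. At this point, therefore,
$$\|\mathbf f\|\le(1+\nu_1^{-1})\|A\mathbf f\|\le Cn^{9/2}.$$
Theorem 5 applies. □
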